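# Static inversion of generative models: a cubic threshold in the depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The PLUGIn iteration of Joshi, Li, Plan and Yılmaz inverts a $d$-layer ReLU network $\mathcal G:\mathbb R^k\to\mathbb R^{n_d}$ with one static $k\times n_d$ matrix, so it reads only $k$ numbers from the observation. We ask when any $k$ numbers can suffice. For Gaussian weights and wide hidden layers, the answer changes when the expansion ratio $n_d/k$ is about $d^3$. Below $cd^3$, no $k\times n_d$ matrix is injective on the range of $\mathcal G$, however it is chosen. If $d\le k^{10}$, neither is any ReLU encoder of a given polynomial size. Above $Cd^3\log d$, an explicit matrix halves the error at every step, from any initialization, down to $O(\sqrt{d^3k/n_d})$ times the norm of the noise. For large depth the logarithm is also necessary, so the threshold has exact order $d^3\log d$. The network itself is already injective at ratio $C\log d$.

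## 1 Introduction

Suppose that a latent code $x^*\in\mathbb R^k$ is to be estimated from
$$y=\mathcal G(x^*)+\epsilon,\qquad \mathcal G(x)=\sigma(A_d\,\sigma(A_{d-1}\cdots\sigma(A_1x)\cdots)).$$
Here $\sigma=\max(\cdot,0)$, the weights $A_i\in\mathbb R^{n_i\times n_{i-1}}$ are known, $n_0=k$, and $\epsilon$ is noise. This problem underlies denoising, compression and compressed sensing with generative priors [2].

For Gaussian weights, Hand and Voroninski [3] showed that the least squares landscape is benign when every layer expands. Joshi, Li, Plan and Yılmaz [1] allowed contractive layers by using the iteration
$$x^{t+1}=x^t-B\big(\mathcal G(x^t)-y\big)\tag{1}$$
with $B$ a multiple of $A_1^\top\cdots A_d^\top$. Their algorithm, PLUGIn, converges when $n_i\gtrsim5^ik$ up to logarithms. Cocola [4] then obtained widths $k\,\mathrm{poly}(d)$, up to logarithms, for a subgradient method. That method recomputes the Jacobian at each step, and its analysis needs concentration to accuracy $d^{-90}$ and small noise. Matzberger and Prochno [5] determined the worst-case error of unrestricted recovery maps at infinite width. Pareek and Risteski [6] used one-way permutations to construct particular generators that have no small variational encoder.

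Iteration (1) sees $y$ only through $By\in\mathbb R^k$. If it recovers every $x^*$, then $B\mathcal G$ is injective, and the range of $\mathcal G$ is a graph over a $k$-dimensional subspace. Thus PLUGIn contains a lossless linear compression to exactly the latent dimension. We ask: **how many outputs does a deep network need for such a compression to exist?** We have not found this question in the literature. Our contributions are as follows.

1. We prove an obstruction that holds simultaneously for all matrices $B$, and for nonlinear encoders of polynomial size. Below a cubic expansion ratio, each of them folds the range of $\mathcal G$ onto itself.
2. We construct a matrix, at the cost of $k+1$ forward passes, for which (1) contracts globally at rate $1/2$. It needs $n_d\gtrsim kd^3\log d$ and hidden widths $\gtrsim kd^4\log d$.
3. We show that neither exponent in this guarantee can be lowered, and that the logarithm in the output width cannot be removed.

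**Organization of the paper**: Section 2 states the theorems, Section 3 explains the ideas, and Section 4 lists limitations. The appendices contain the proofs.

### 1.1 Notations

We write $\|\cdot\|$ for Euclidean and operator norms, $\hat x=x/\|x\|$, $\Pi_V$ for orthogonal projection onto $V$, and $\Pi_v^\perp$ for projection onto $v^\perp$. The standard normal distribution function is $\Phi$. The first $j$ layers form the map $\mathcal G_j$. The *gates* at $x$ are $D_j(x)=\operatorname{diag}\mathbf 1\{A_j\mathcal G_{j-1}(x)>0\}$, and
$$J_j(x)=D_j(x)A_j\cdots D_1(x)A_1 .$$
Then $\mathcal G_j(x)=J_j(x)x$, and along any segment $J_j$ gives the derivative of $\mathcal G_j$ at all but finitely many points.

An *encoder* $\mathcal E:\mathbb R^{n_d}\to\mathbb R^k$ is a fully connected ReLU network of any depth with an affine last layer. Matrices are a special case. Its *size* is its number of weights and biases, and $\nabla\mathcal E$ is defined through gates in the same way. Positive constants $c,C$ may change between lines. They depend at most on the parameters $p,b$ below.

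## 2 Main Results

We use the following assumptions.

A1. All activations are ReLU, and $d\ge2$.

A2. The $A_i$ are independent with i.i.d. $\mathcal N(0,2/n_i)$ entries. (This multiplies the network of [1] by $2^{d/2}$.)

A3. For a fixed $b\ge1$, a large $C_0=C_0(b)$, and some $\alpha\ge C_0d^4\log d$,
$$\alpha k\le n_i\le\alpha^bk\quad(0<i<d),\qquad n_d\ge C_0\,kd^3\log d .$$

A4. The noise is independent of the weights.

In the first theorem, matrices and encoders may depend on the weights in any way.

**Theorem 1.** *Assume A1–A2, fix an integer $p\ge50$, and let $k\ge C$. Each conclusion below holds with probability at least $1-d^{-k}$.*

*(a) Let $d\le k^{10}$, let the hidden widths be at least $k^{15p}$, and let $n_d\le ckd^3$. For every encoder $\mathcal E$ of size at most $k^p$, each of the sets*
$$\{x:\det\nabla(\mathcal E\circ\mathcal G)(x)\le0\},\qquad\{x:\det\nabla(\mathcal E\circ\mathcal G)(x)\ge0\}$$
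*has standard Gaussian measure at least $1/5$. In particular, $\mathcal E\circ\mathcal G$ is not injective.*

*(b) Let $d\ge k^{10}$, let the hidden widths be at least $d^k$, and let $n_d\le ckd^3\log d$. Then $B\mathcal G$ is not injective for any $B\in\mathbb R^{k\times n_d}$.*

*(c) Let $d\le k^{10}$, $H\ge d$ and $h=\lceil d/2\rceil$. Let $n_i\ge k^{15p}$ for $0<i<h$, and $n_h=\dots=n_d\le ckd^4/\log H$. Then no $B\in\mathbb R^{k\times n_d}$ with $\|B\|\le H$ satisfies $\|B\mathcal G(x)-B\mathcal G(x')\|\ge\|x-x'\|$ for all $x,x'$.*

For the converse we need the arc-cosine kernel [7],
$$\kappa(\cos\phi)=\frac{\sin\phi+(\pi-\phi)\cos\phi}{\pi},\qquad\kappa'(\cos\phi)=1-\frac\phi\pi .$$
Put $\rho_0=0$, $\lambda_0=1$, $\rho_{j+1}=\kappa(\rho_j)$ and $\lambda_{j+1}=\kappa'(\rho_j)\lambda_j$. Start from $\mu_0=0$ and $U_0=I_k$. At step $j$, let $a_l$ be the rows of $\sqrt{n_{j+1}/2}\,A_{j+1}$, and let $\zeta_l=\langle a_l,\mu_j\rangle+\sqrt{1-\rho_j}\,\xi$ with $\xi\sim\mathcal N(0,1)$. Define
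$$\bar D_{j+1}=\operatorname{diag}\big(\mathbb P_\xi(\zeta_l>0)\big),\qquad\tilde\mu_{j+1}=\sqrt{2/n_{j+1}}\,\big(\mathbb E_\xi\sigma(\zeta_l)\big)_l,$$
$$\mu_{j+1}=\sqrt{\rho_{j+1}}\,\frac{\tilde\mu_{j+1}}{\|\tilde\mu_{j+1}\|},\qquad U_{j+1}=\Pi^\perp_{\mu_{j+1}}\bar D_{j+1}A_{j+1}U_j,\qquad B_*=\lambda_d^{-1}U_d^\top .$$
Thus each neuron is weighted by an estimate of how often it fires, and the mean activation is projected out after every layer.

**Theorem 2.** *Assume A1–A3. With probability at least $1-d^{-k}$, the map $\mathcal G$ is $C$-Lipschitz, $\|B_*\|\le Cd^{3/2}$, and*
$$\big\|B_*\big(\mathcal G(x)-\mathcal G(x')\big)-(x-x')\big\|\le\tfrac12\|x-x'\|\quad\text{for all }x,x'.\tag{2}$$
*If A4 also holds, then outside a further event of probability $e^{-10k}$, iteration (1) with $B=B_*$ satisfies, for all $x^*,x^0$ and $t$,*
$$\|x^t-x^*\|\le2^{-t}\|x^0-x^*\|+C\sqrt{d^3k/n_d}\,\|\epsilon\| .$$

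Taking $b=1$ and $p=50$ answers our question with absolute constants.

**Corollary 1.** *Assume A1–A2, $k\ge C$, $d\ge k^{10}$, and a common hidden width of at least $d^k$. With probability at least $1-d^{-k}$, a matrix $B\in\mathbb R^{k\times n_d}$ with $B\mathcal G$ injective exists if $n_d/k\ge Cd^3\log d$, and does not exist if $n_d/k\le cd^3\log d$. For $d\le k^{10}$ and a common hidden width of at least $k^{750}$, the same holds with lower threshold $cd^3$.*

**Remark 1** (What fails below the threshold). Two codes with the same encoding produce the same iterates from a common start, so momentum or adaptive step sizes based on $By$ cannot help. In case (a) the failure is also local. If $\det BJ_d(x^*)\le0$, then $BJ_d(x^*)$ has a nonpositive real eigenvalue. Hence, for every $B$, at least a fifth of all codes are not asymptotically stable fixed points of noiseless (1).

**Remark 2** (The network loses no information). If $d\ge C$ and the hidden widths satisfy A3, then $\mathcal G$ is injective with high probability as soon as $n_d\ge Ck\log d$. This is proved at the end of Appendix C.

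**Remark 3** (The exponent four). Take $k=d$, $p=50$, $H=d^2$ and the largest $n_d$ allowed in Theorem 1(c), with the early widths equal to $k^{750}$. This network meets A3 with $b=200$, except that $\alpha\asymp d^4/\log d$. No matrix of norm $O(d^{3/2})$ satisfies (2) for it, since twice that matrix would contradict (c).

**Remark 4** (Comparison with earlier guarantees). In our normalization the noise term in [1] is $2^{d/2}\sqrt{k/n_d}\,\|\epsilon\|$. Theorem 2 replaces $2^{d/2}$ by $d^{3/2}$. Compared with [4], it needs far smaller widths, has a rate independent of $d$, and allows noise of any size. It also uses exactly $k$ linear measurements, the fewest possible. These are designed from the weights, whereas those in [2, 3, 4] are random.

## 3 Proof Outline

This section is informal, apart from the statement of Lemma 1.

**The Special Case**

At two unrelated inputs, the Jacobians of a wide network have correlation about $\lambda_d\asymp d^{-3}$. As a model, suppose that $J_d(x)$ is proportional to $R+Z_x$. Here $R$ is common to all inputs and has entries of size $d^{-3/2}$, while the $Z_x$ are independent standard Gaussian matrices. If $B$ has orthonormal rows, then $BJ_d(x)$ is proportional to a standard $k\times k$ Gaussian matrix shifted by $BR$, and $\|BR\|_F^2\lesssim kn_d/d^3$. An injective map has a single orientation. The next lemma shows that this forces $\|BR\|_F\gtrsim k$, that is, $n_d\gtrsim kd^3$.

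**Lemma 1.** *Let $M\in\mathbb R^{q\times q}$ be fixed and let $Z$ be standard Gaussian. Each sign of $\det(M+Z)$ has probability at least $\Phi(-\|M\|_F/\sqrt q)$. If $\|M\|_F\le c_0q$, where $c_0>0$ is absolute, each sign has probability at least $1/4$.*

**The General Case**

For the real network we extract the independent matrices $Z_x$ at finitely many inputs, using the high-degree part of the kernel. They are independent of the outputs $\mathcal G(x)$, so an encoder can match them only by memorizing them. A count of sign patterns rules this out for small encoders. With $d^{ck}$ inputs, even orientation reversals of probability $d^{-c'k}$ occur, which gives the logarithm.

For Theorem 2 we follow $\lambda_j^{-1}U_j^\top J_j(x)$ through the layers. It is a martingale up to small errors. Since $\|U_j\|^2\approx\lambda_j$, layer $j$ adds variance of order $j^3/n_j$. The last layer gives the exponent three, and the sum over hidden layers gives the exponent four.

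## 4 Final Remarks

**Limitations**

The lower bounds need wide early layers, and we have not optimized those widths. In particular, we do not prove that width $kd^4$ is necessary when all layers are equally wide. For $d\le k^{10}$ a factor $\log d$ separates the two thresholds in Corollary 1. The results concern Gaussian weights, and we have not tested $B_*$ on trained networks.

# Appendices

## A Some Results on Gaussian Layers

We use standard net bounds, Dudley's inequality, and the following two facts [8].

*Bernstein's inequality.* Let $X=\frac2n\sum_{l\le n}f_lf_l'$, where the pairs $(f_l,f_l')$ are independent and have sub-Gaussian norms at most $L,L'$. For $|t|\le cn/(LL')$ and $0<\tau\le1$,
$$\mathbb Ee^{t(X-\mathbb EX)}\le e^{C(tLL')^2/n},\qquad\mathbb P(|X-\mathbb EX|>CLL'\tau)\le2e^{-n\tau^2}.\tag{3}$$

*Chevet's inequality.* Let $Z$ be standard Gaussian with $n$ rows, and let $\mathcal T$ have Gaussian width $w(\mathcal T)$. With probability at least $1-e^{-t^2/2}$,
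$$\sup_{v\in\mathcal T}\|Zv\|\le w(\mathcal T)+(\sqrt n+t)\sup_{v\in\mathcal T}\|v\|.\tag{4}$$
In particular, a matrix with $n$ i.i.d. $\mathcal N(0,\Sigma)$ rows has squared norm at most $C(n\|\Sigma\|+\operatorname{tr}\Sigma)$, except with probability $e^{-n}$.

For unit vectors $r,s$ with $\rho=\langle r,s\rangle$ and a standard Gaussian vector $a$, we have the formula [3]
$$Q(r,s):=2\,\mathbb E\big[\mathbf 1_{\langle a,r\rangle>0}\mathbf 1_{\langle a,s\rangle>0}\,aa^\top\big]=\kappa'(\rho)I+\kappa''(\rho)\big(rs^\top+sr^\top-\rho\,rr^\top-\rho\,ss^\top\big).\tag{5}$$
Here $\kappa''(\rho)=1/(\pi\sqrt{1-\rho^2})$, $Q(s,s)=I$, and $r^\top Q(r,s)s=\kappa(\rho)$. Changing $s$ to $s'$ alters the indicator only on a double wedge, so
$$\|Q(r,s)-Q(r,s')\|\le C\angle(s,s').\tag{6}$$

The next estimate is known in various forms (see [3, 5]).

**Lemma 2.** *If $0<\phi_0\le\pi/2$ and $\cos\phi_{j+1}=\kappa(\cos\phi_j)$, then*
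$$\phi_j\asymp\frac{\phi_0}{1+j\phi_0},\qquad\prod_{i<j}(1-\phi_i/\pi)\asymp(1+j\phi_0)^{-3}.$$
*In particular, $\theta_j:=\arccos\rho_j\asymp(j+1)^{-1}$ and $\lambda_j\asymp(j+1)^{-3}$.*

*Proof.* We have $0<\phi_{j+1}<\phi_j$ and $\phi_{j+1}=\phi_j-\phi_j^2/(3\pi)+O(\phi_j^3)$. By compactness, $1/\phi_{j+1}-1/\phi_j\asymp1$, which is the first claim. Also $\log(1-\phi_j/\pi)=3\log(\phi_{j+1}/\phi_j)+O(\phi_j^2)$, and the errors have bounded sum. $\square$

## B Proofs for Lemma 1 and Theorem 1

*Proof of Lemma 1.* Some row of $M$ has norm at most $\|M\|_F/\sqrt q$. Conditioning on the other rows of $Z$ gives the first claim.

For the second, let $X_t$ be matrix Brownian motion started at $M$, and let $T$ be the first time it is singular. A singular matrix is fixed by left multiplication with some reflection. By the strong Markov property, each sign of $\det X_1$ therefore has probability at least $\mathbb P(T<1)/2$.

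The determinant is affine in each entry, so $\det X_t$ is a martingale. Optional stopping gives $|\det M|=\mathbb E[|\det X_1|;T\ge1]$. Next, $|\det X_1|$ is the product of the distances from each row to the span of the preceding rows. Conditionally, these are noncentral chi variables, which stochastically dominate central ones. Thus
$$\mathbb E|\det X_1|^{-1/2}\le\prod_{j\le q}Cj^{-1/4}\le(C/\sqrt q)^{q/2}.$$
Finally, $|\det M|\le(\|M\|_F/\sqrt q)^q\le(c_0\sqrt q)^q$. Hölder's inequality gives
$$\mathbb P(T\ge1)\le|\det M|^{1/3}\big(\mathbb E|\det X_1|^{-1/2}\big)^{2/3}\le(Cc_0)^{q/3}\le\tfrac12 .\qquad\square$$

**Lemma 3.** *Let $(y_i,M_i)\in\mathbb R^{n_d}\times\mathbb R^{n_d\times k}$, $i\le N$, be independent, with $N\ge\max(C,k)$. Put $F_i(\mathcal E)=\mathbf 1\{\det(\nabla\mathcal E(y_i)M_i)\le0\}$. With probability at least $1-e^{-\sqrt N}$, all encoders of size at most $S=\lfloor N^{1/3}\rfloor$ satisfy*
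$$\Big|\frac1N\sum_i\big(F_i(\mathcal E)-\mathbb EF_i(\mathcal E)\big)\Big|\le N^{-1/7}.$$

*Proof.* Fix the data and one of the at most $2^{CS}$ architectures. For each $i$ and each of the at most $2^S$ gate patterns, the preactivations and the determinant are polynomials of degree at most $kS$ in the parameters. The signs of all these polynomials determine $(F_i)_i$.

Warren's theorem, in the form given in [9], states that $q\ge S$ polynomials of degree at most $D$ in $S$ variables realize at most $(8eDq/S)^S$ sign vectors in $\{-,0,+\}^q$. So $(F_i)_i$ takes at most $\exp(CS^2+CS\log N)$ values. Symmetrization bounds the expected supremum by $CN^{-1/6}$, and McDiarmid's inequality finishes the proof. $\square$

**Choice of inputs**

If $n_d<k$, Theorem 1 is trivial. Otherwise its hypotheses, with $c$ small and $C$ large, force $d$ to exceed any constant we need. Set $h=d$ in cases (a) and (b). We choose unit vectors $x_1,\dots,x_N$, with inner products $\rho_{ij}$, and a degree $\ell_0$.

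For independent uniform points, $\mathbb P(|\rho_{ij}|\ge t)\le(1-t^2)^{(k-1)/2}$.

- In cases (a) and (c), take $N=k^{3p}$ and $\ell_0=13p$, and require $|\rho_{ij}|\le k^{-1/3}$ for $i\ne j$. Random points qualify with probability at least $3/4$.
- In case (b), take $N=\lfloor d^{k/50}\rfloor$ and $\ell_0=\lfloor d^{3/10}\rfloor$, and require
$$|\rho_{ij}|\le1-d^{-1/10}\quad(i\ne j),\qquad\max_i\sum_{j\ne i}(1-|\rho_{ij}|)^{-3/2}\le CN.\tag{7}$$
Random points satisfy the first condition by a union bound. The second follows from Hoeffding's inequality, since the summands have bounded mean and may be truncated at $d^{3/20}$.

In all cases the first condition in (7) holds, $N\ge Ckd^9$, the layers before $h$ have width at least $N^5$, and Lemma 3 covers the relevant encoders. Moreover,
$$CN\max_{i\ne j}\sup_{\ell>\ell_0}\ell|\rho_{ij}|^{\ell-2}\le d^{-3}.\tag{8}$$

Complete $x_i$ to a rotation $[x_i,O_i]\in SO(k)$, and put $s_i=\mathcal G_{h-1}(x_i)$ and $T_i=\Pi_{s_i}^\perp J_{h-1}(x_i)O_i$. Let $K$ be the $(h-1)$-fold composition of $\kappa$. Like $\kappa$, it has a power series $\sum_\ell K_\ell\rho^\ell$ with $K_\ell\ge0$ and $\sum K_\ell=\sum\ell K_\ell=1$. Lemma 2 gives
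$$1-K(0)\asymp1-K(-1)\asymp d^{-2},\qquad K'(1-t)\le Cd^{-3}t^{-3/2}\quad(0<t\le1).\tag{9}$$

The next lemma extends to derivatives the principle that the high-degree part of a dot-product kernel acts as independent noise [10].

**Lemma 4.** *Let $\nu=C\ell_0^{3/2}d^{-3}$, so that $\nu\le d^{-5/2}$. With probability at least $1-e^{-cN}$ over the first $h-1$ layers, we can write, conditionally on them,*
$$\sqrt{n_h/2}\;A_h[s_i,T_i]=\big[g_i,\;R_i+\sqrt{1-\nu}\,Z_i\big],\qquad i\le N.$$
*The $Z_i$ are independent standard Gaussian matrices, independent of $(g_j,R_j)_{j\le N}$ and of the later layers. The array $(g_j,R_j)_j$ has i.i.d. centred Gaussian rows. Each $R_i$ is independent of $g_i$ and has row covariance at most $2\nu I$.*

*Proof.* Let $\Gamma_\ell$ be the Gram matrix of the tensors $x_i^{\otimes\ell}$ and their derivatives along the columns of $O_i$. Put $\Gamma=\sum K_\ell\Gamma_\ell$. Its diagonal blocks are $I_k$. With $K,K',K''$ evaluated at $\rho_{ij}$, its other blocks are
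$$\begin{pmatrix}K&K'\,x_i^\top O_j\\K'\,O_i^\top x_j&K'\,O_i^\top O_j+K''\,O_i^\top x_jx_i^\top O_j\end{pmatrix}.\tag{10}$$
Let $\hat\Gamma$ be the Gram matrix of the columns of all the $[s_i,T_i]$. We first show that
$$\|\hat\Gamma-\Gamma\|\le d^{-3}.\tag{11}$$

Put $\tau=N^{-2}$ and follow the columns of $J_j(x_i)[x_i,O_i]$ through the layers. By (3), with probability $1-e^{-cN}$, each inner product is within $O(\tau)$ of its conditional mean at every step. Inner products at a single input are preserved in mean, so they change by $O(d\tau)$ in total. For activations $s,s'$ at different inputs, with correlation $\rho$ and tangent columns $v,v'$, formula (5) gives the updates
$$\begin{aligned}
\rho&\mapsto\kappa(\rho)+O(d\tau),\\
\langle v,s'\rangle&\mapsto\kappa'(\rho)\langle v,s'\rangle+O(d\tau),\\
\langle v,v'\rangle&\mapsto\kappa'(\rho)\langle v,v'\rangle+\kappa''(\rho)\langle v,s'\rangle\langle s,v'\rangle+O(d^2\tau).
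\end{aligned}$$
Without errors these are the chain rule for (10). Along that trajectory $1-|\rho|\ge cd^{-2}$ by Lemma 2, so nearby $|\kappa'|\le1$, $|\kappa''|\le Cd$ and $|\kappa'''|\le Cd^3$. The accumulated errors in the three lines are therefore $O(d^2\tau)$, $O(d^4\tau)$ and $O(d^6\tau)$. The projections $\Pi^\perp_{s_i}$ change entries by $O(d\tau)$. Hence $\|\hat\Gamma-\Gamma\|\le CNkd^6\tau$, which proves (11).

Each $\Gamma_\ell$ is positive semidefinite, with diagonal blocks $\operatorname{diag}(1,\ell I)$. For $\ell\ge2$ its other blocks have norm at most $C\ell^2|\rho_{ij}|^{\ell-2}$. Discarding the degrees up to $\ell_0$ and using (8) and (11), we get
$$\hat\Gamma\succeq\bigoplus_i\operatorname{diag}\Big(\sum_{\ell>\ell_0}K_\ell,\ \sum_{\ell>\ell_0}\ell K_\ell\,I\Big)-2d^{-3}I .$$
By (9), $\sum_{\ell\le\ell_0}\ell K_\ell\le CK'(1-1/\ell_0)\le\nu/2$. Consequently $\sum_{\ell>\ell_0}K_\ell\ge1-K(0)-\nu\ge2d^{-3}$. It follows that
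$$\hat\Gamma-\bigoplus_i\operatorname{diag}\big(0,(1-\nu)I\big)\succeq0 .$$
Take this matrix as the row covariance of $(g_j,R_j)_j$, enlarging the probability space if necessary. The last assertions follow from $T_i^\top s_i=0$ and (11). $\square$

*Proof of Theorem 1.* Write $J_d(x_i)=P_iA_hJ_{h-1}(x_i)$, where $P_i=D_dA_d\cdots A_{h+1}D_h$ with gates at $x_i$. Both $P_i$ and $\mathcal G(x_i)$ are functions of $g_i$ and the later layers. Condition on the layers other than $h$ and on $(g_j,R_j)_j$, so that only the $Z_i$ are random.

Fix an encoder, put $Y_i=\nabla\mathcal E(\mathcal G(x_i))P_i$, and let $V_i$ be the row space of $Y_i$. By column operations, $\det\nabla(\mathcal E\circ\mathcal G)(x_i)$ has the sign of
$$\det\big(Y_i[g_i,R_i+\sqrt{1-\nu}Z_i]\big).$$
This vanishes if $\dim V_i<k$ or $Y_ig_i=0$. Otherwise, choose an orthonormal basis of $V_i$ whose first vector is parallel to $\Pi_{V_i}g_i$. The determinant becomes a nonzero constant times $\det(M+Z)$, where $Z$ is standard Gaussian of order $k-1$ and
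$$\|M\|_F\le2\|\Pi_{V_i}R_i\|_F .\tag{12}$$
We bound the right side and then apply Lemmas 1 and 3 conditionally. In each case the exceptional probabilities sum to less than $d^{-k}/2$.

We also use the standard fact that a continuous injection $\mathbb R^k\to\mathbb R^k$ has constant local degree $\pm1$. If it is piecewise affine, its full-dimensional pieces thus have nonzero determinants of one sign. If $B\mathcal G$ is injective, then $\mathcal G(x_i)\neq0$, so almost surely no preactivation at $x_i$ vanishes and $\mathcal G$ is linear near $x_i$. After negating a row of $B$ if necessary, all $\det BJ_d(x_i)$ are positive. For (b) and (c) it therefore suffices to find one that is not.

**Case (a).** Here $\nu\le Cd^{-3}$. Put $r=\lfloor c'kd^3\rfloor$, with $c'$ small and $c$ much smaller. Since $n_d\le r$, a chi-square bound gives, except with probability $Ne^{-rk}$,
$$\|R_i\|_F^2\le C\nu rk\le c_0^2(k-1)^2/4\quad\text{for all }i.\tag{13}$$
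By (12) and Lemmas 1 and 3, every encoder has nonpositive determinant at no fewer than $(1/4-N^{-1/7})N>0.22N$ of the inputs. The same argument applies to any fixed positive multiples of the $x_i$.

Now draw $N$ independent standard Gaussian inputs. Suppose the weights admit an encoder whose set $\{\det\le0\}$ has measure below $1/5$. Then, with probability at least $1/2$ over the inputs, their directions qualify and fewer than $0.22N$ of them lie in that set. By Fubini's theorem, such weights have probability at most $d^{-k}$. Negating an output of the encoder treats $\{\det\ge0\}$.

**Case (b).** Adding output neurons only helps $B$, so assume $m:=n_d=\lfloor\beta d^3\rfloor$, with $\beta=ck\log d\ge1$. Now $V_i=\operatorname{range}(D_d(x_i)B^\top)$. Define
$$I=\{l:|g_{1l}|\le d^{-2/3}\},\qquad I_i=\{l\notin I:g_{il}g_{1l}\le0\}.$$
Let $W$ be the projection of $V_1$ onto the coordinates outside $I$. Then $V_i\subseteq(\mathbb R^I\oplus W)+\mathbb R^{I_i}$ and $\dim W\le k$. With $R=[R_1,\dots,R_N]$, it follows for every $B$ that
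$$\frac1N\sum_i\|\Pi_{V_i}R_i\|_F^2\le\frac kN\|R\|^2+\frac1N\sum_i\|\Pi_{\mathbb R^I}R_i\|_F^2+\frac1N\sum_i|I_i|\,\|R_i\|^2 .\tag{14}$$
The right side does not involve $B$. We show that each term is at most $C\beta k$.

For the first, positivity of the coefficients and convexity give $(1-\rho^2)|K''(\rho)|\le4K'((1+|\rho|)/2)$. By (9), the lower right block of (10) has norm at most $Cd^{-3}(1-|\rho_{ij}|)^{-3/2}$. By (7), (11) and the Schur test, the row covariance of $R$ has norm at most $CNd^{-3}$. Its trace is at most $2\nu Nk$. So (4) gives $\|R\|^2\le C\beta N$, except with probability $e^{-m}$.

The second term is a sum over $l\le m$ of independent variables with sub-exponential norm at most $C\nu k$. By Hölder's inequality, each has mean at most $C\nu k\,\mathbb P(l\in I)^{9/10}\le C\nu kd^{-3/5}$. As $\nu\le d^{-5/2}$, Bernstein's inequality bounds the sum by $C\beta k$, except with probability $e^{-c\beta d^2}$.

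For the third, $g_{il}-g_{1l}$ has variance at most $Cd^{-2}$ by (9) and (11). Thus $N^{-1}\sum_i|I_i|$ is a sum of $m$ independent $[0,1]$-valued variables, with total mean at most $2m\exp(-cd^{2/3})$. By Chernoff's bound it is at most $kd^{-1/2}$, except with probability $\exp(-ckd^{1/6})$. Also $\max_i\|R_i\|^2\le C\nu m\le C\beta d^{1/2}$, except with probability $Ne^{-m}$.

By (14), for every $B$ at least half of the indices have $\|\Pi_{V_i}R_i\|_F^2\le C\beta k$. At each of them, Lemma 1 gives a nonpositive determinant with probability at least $\Phi(-C\sqrt\beta)\ge e^{-C\beta}\ge N^{-1/8}$, provided the constant in $\beta$ is small. Since $N^{-1/8}/2>N^{-1/7}$, Lemma 3 gives such an index for every $B$.

**Case (c).** Put $n=n_d$ and take $r$ as in (a). If $n\le r$, then (13) applies. Otherwise $r<n\le dr$, and we show that $P_i$ is close to a matrix of rank $r$, by a volume computation as in [11].

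Consider a layer $A$ after layer $h$, with gates $D$, and a fixed $Y\in\mathbb R^{n\times r}$. Negating rows of $A$ preserves the squared minors of $AY$. So the Cauchy–Binet formula gives
$$\mathbb E\det(Y^\top A^\top DAY)\le2^{-r}\binom nr r!\Big(\frac2n\Big)^r\det(Y^\top Y)\le e^{-r(r-1)/(2n)}\det(Y^\top Y).$$
Iterate this over the layers and sum over the $\binom nr$ coordinate matrices $Y$. The sum dominates $\mathbb E\varsigma^{2r}$, where $\varsigma$ is the $r$-th singular value of $P_i$. By Markov's inequality, except with probability $e^{-r}$,
$$\varsigma^2\le e^2\,\frac nr\exp\Big(-\frac{(d-h)(r-1)}{2n}\Big)\le H^{-6},$$
because $c$ is much smaller than $c'$.

Let $W_i$ be the span of the top $r$ right singular vectors of $P_i$. It is independent of $R_i$. Except with probability $CNe^{-cd^2k}$, we have for all $i$
$$\|\Pi_{W_i}R_i\|_F^2\le C\nu rk,\qquad\|R_i\|_F^2\le C\nu nk,\qquad\|A_hJ_{h-1}(x_i)\|\le d .$$
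Suppose $B$ has the properties excluded in (c). All singular values of $BJ_d(x_i)$ are at least $1$, so those of $BP_i$ are at least $1/d$. Each unit vector of $V_i$ is then $P_i^\top B^\top u$ with $\|u\|\le d$, and lies within $H^{-3}Hd\le1/d$ of $W_i$. Therefore
$$\|\Pi_{V_i}R_i\|_F\le\|\Pi_{W_i}R_i\|_F+\|R_i\|_F/d\le C\sqrt{\nu rk}\le c_0(k-1)/2 .$$
Lemmas 1 and 3 give a nonpositive determinant, a contradiction. $\square$

## C Proof for Theorem 2

**Additional notations:** Put $\tau=\sqrt{\log\alpha/\alpha}$. By A3, $d^2\tau$ is as small as we wish when $C_0$ is large. Let $r_j=(\mu_j,\sqrt{1-\rho_j})$, a unit vector with one extra coordinate, which carries $\xi$. Let $Q_j(x)$ be the matrix $Q(r_j,(\hat s,0))$, where $s=\mathcal G_j(x)$, restricted to the first $n_j$ coordinates.

An *override* $o$ prescribes the gates of at most $11k$ hidden neurons. Write $J_j^o(x)$ for $J_j(x)$ with those gates replaced and all other gates kept at their values at $x$.

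**Lemma 5.** *Fix unit vectors $x,u,w$, an override $o$, and a constant $C'$. Put $s_j=\mathcal G_j(x)$, $v_j=J_j^o(x)u$, $w_j=U_jw$ and $\cos\phi_j=\langle\mu_j,\hat s_j\rangle$. With probability at least $1-\alpha^{-C'k}$, the following hold for all $j<d$. The numbers $\|s_j\|^2$, $\|v_j\|^2$ and $\|w_j\|^2/\lambda_j$ are $1+O(d\tau)$, we have $\phi_j\asymp\theta_j$, and*
$$w_j^\top Q_j(x)v_j=\lambda_{j+1}\big(\langle w,u\rangle+O(d^2\tau)\big).$$
*The implied constants depend on $C'$.*

*Proof.* At each layer we apply (3), conditionally on the earlier layers, to a bounded number of inner products. Each deviates from its mean by $O(\tau)$ times the product of the sub-Gaussian norms. The override changes at most $11k$ summands, so it shifts a mean by only $O(\tau^2)$ on the same scale.

*Norms.* Put $\tilde w=\bar D_{j+1}A_{j+1}w_j$. Using two independent copies of $\xi$ and $w_j\perp\mu_j$, we find
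$$\mathbb E\|\tilde w\|^2=\kappa'(\rho_j)\|w_j\|^2,\qquad\mathbb E\|\tilde\mu_{j+1}\|^2=\rho_{j+1}.$$
Both $\bar D_{j+1}$ and $\mu_{j+1}$ are functions of $A_{j+1}\mu_j$, which is independent of $A_{j+1}w_j$. So $\langle\tilde w,\hat\mu_{j+1}\rangle$ is conditionally a centred Gaussian of variance at most $2\|w_j\|^2/n_{j+1}$, and is $O(\tau\|w_j\|)$. Without the override, the Gram matrix of $s_j,v_j$ is preserved in mean. This proves the norm estimates, together with $\langle s_j,v_j\rangle=\langle x,u\rangle+O(d\tau)$.

*Angles.* Put $f=s_{j+1}/\|s_j\|$ and $e=\tilde\mu_{j+1}-f$. Since $\sigma$ is $1$-Lipschitz, the coordinates of $\sqrt{n_{j+1}}\,e$ have sub-Gaussian norm $O(\phi_j)$. Also $\mathbb E\langle\tilde\mu_{j+1},f\rangle=\kappa(\cos\phi_j)$. Hence
$$\rho_{j+1}-\cos^2\phi_{j+1}=\rho_{j+1}\frac{\|e\|^2\|f\|^2-\langle e,f\rangle^2}{\|\tilde\mu_{j+1}\|^2\|f\|^2}=\rho_{j+1}-\kappa(\cos\phi_j)^2+O(\tau\phi_j^2).$$
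As $\cos\phi_{j+1}\ge0$, this gives $\cos\phi_{j+1}=\kappa(\cos\phi_j)+O(\tau\phi_j^2)$ whenever $\kappa(\cos\phi_j)\ge1/4$. The map $\kappa$ is $1$-Lipschitz, $\sum\theta_j^2<\infty$, and $\tau\ll\theta_j^2$. Induction therefore yields $|\cos\phi_j-\rho_j|\le C\tau$. Consequently
$$\phi_j\asymp\theta_j,\qquad1-\phi_j/\pi=(1+O(d\tau))\,\lambda_{j+1}/\lambda_j .\tag{15}$$

*The mean direction.* Put $z_j=\langle\mu_j,\Pi_{s_j}^\perp v_j\rangle$, so that $z_0=0$ and $|z_j|\le2\phi_j$. Then
$$z_{j+1}=(1+O(\tau))\Big(\langle e,v_{j+1}\rangle-\frac{\langle e,f\rangle\langle f,v_{j+1}\rangle}{\|f\|^2}\Big)=\Big(1-\frac{\phi_j}\pi\Big)z_j+O(\tau\phi_j).$$
The last step uses (5): without the override, $\langle\tilde\mu_{j+1},v_{j+1}\rangle$ has mean $(1-\phi_j/\pi)\langle\mu_j,v_j\rangle+\pi^{-1}\sin\phi_j\langle\hat s_j,v_j\rangle$. By (15) and Lemma 2,
$$|z_j|\le C\tau\sum_{i<j}\theta_i\lambda_j/\lambda_{i+1}\le C\tau .$$
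In particular, $\langle\hat\mu_j,v_j\rangle=\sqrt{\rho_j}\langle x,u\rangle+O(d\tau)$ for $j\ge1$.

*The martingale.* Put $q_j=\langle w_j,v_j\rangle$. Since $w_j\perp\mu_j$, formula (5) gives
$$w_j^\top Q_j(x)v_j=\Big(1-\frac{\phi_j}\pi\Big)q_j+\frac{\langle w_j,\hat s_j\rangle z_j}{\pi\sin\phi_j}.\tag{16}$$
Now $q_{j+1}=\langle\tilde w,v_{j+1}\rangle-\langle\tilde w,\hat\mu_{j+1}\rangle\langle\hat\mu_{j+1},v_{j+1}\rangle$. Therefore
$$q_{j+1}=w_j^\top Q_j(x)v_j+\Delta_{j+1}+O(\sqrt{\lambda_j}\,d\tau^2),\tag{17}$$
where, with $\mathbb E_j$ denoting expectation given the first $j$ layers,
$$\Delta_{j+1}=\langle\tilde w,v_{j+1}\rangle-\mathbb E_j\langle\tilde w,v_{j+1}\rangle-\sqrt{\rho_{j+1}}\langle x,u\rangle\langle\tilde w,\hat\mu_{j+1}\rangle .$$
The remainder in (17) is $O(\lambda_jd\tau)$. Set $\Delta_{j+1}=0$ if $\|w_j\|^2>2\lambda_j$ or $\|v_j\|>2$. Then $\Delta_{j+1}/\lambda_{j+1}$ conditionally obeys the first bound in (3), with $LL'\le Cd^{3/2}$ and $n=\alpha k$. Multiplying these bounds and applying Markov's inequality shows that, with the required probability, all partial sums of $\sum_j\Delta_j/\lambda_j$ are $O(d^2\tau)$.

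First take $u=x$ and no override. Then $v_j=s_j$ and $z_j=0$, so (15)–(17) give
$$\frac{q_{j+1}}{\lambda_{j+1}}=\frac{q_j}{\lambda_j}+\frac{\Delta_{j+1}}{\lambda_{j+1}}+O(d\tau)\Big(1+\frac{|q_j|}{\lambda_j}\Big).$$
By Grönwall's inequality, $q_j/\lambda_j=\langle w,u\rangle+O(d^2\tau)$. In particular, $|\langle w_j,\hat s_j\rangle|\le C\lambda_j$. For general $u$ and $o$, the last term of (16) is now $O(\lambda_jd\tau)$, so the same recursion and conclusion hold. Substituting in (16) finishes the proof. $\square$

To make this uniform, we use that few gates change under a small perturbation, an idea familiar from [12]. Write $J=J_{d-1}$.

**Lemma 6.** *With probability at least $1-\alpha^{-k}$, we have $\|U_{d-1}\|\le C\sqrt{\lambda_d}$ and the following.*

*(i) For all unit $x$, $\|J(x)\|\le2$, $\|\mathcal G_{d-1}(x)\|\ge1/2$ and $\angle(\mathcal G_{d-1}(x),\mu_{d-1})\le C/d$.*

*(ii) For all unit $x$, $\|U_{d-1}^\top Q_{d-1}(x)J(x)-\lambda_dI\|\le C\lambda_dd^2\tau$.*

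*(iii) For every $0<t\le1/d$, the set $\{(x,J(x)):\|x\|=1\}$ has a $t$-net of size at most $t^{-Ck}$.*

*Proof.* Put $\Lambda=\alpha^{b+1}$ and $\delta=\Lambda^{-4}$. There are at most $\Lambda k$ hidden neurons, hence at most $\Lambda^{11k}$ overrides. Take a $\delta$-net of the sphere of size at most $\Lambda^{5k}$. Apply Lemma 5 to all its points, all overrides, and all $u,w$ in a $1/4$-net. This bounds $\|U_{d-1}\|$, gives $\|J_j^o(x)\|\le2$, and proves (ii) at net points with $J^o(x)$ in place of $J(x)$. By (4) we may also assume $\|A_j\|^2\le C\Lambda$ for $j<d$.

Call a neuron *marginal* at $x$ if $|\langle a_l,\hat s_{j-1}\rangle|\le\sqrt\delta$. These normalized preactivations are i.i.d. standard normal across all layers. The probability of $10k$ or more marginal neurons at $x$ is at most $(e\Lambda\sqrt\delta/10)^{10k}\le\Lambda^{-10k}$. We may thus assume this happens at no net point.

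Suppose $\mathcal G_0,\dots,\mathcal G_{j-1}$ are $2$-Lipschitz, and let $x'$ be within $\delta$ of a net point $x$. In a layer $i\le j$, the preactivation vector moves by at most $C\sqrt\Lambda\,\delta$. Switching a non-marginal gate requires a move of at least $c\sqrt{\delta/n_i}$ in that coordinate. So at most $\sum_iC\Lambda\delta n_i\le k$ non-marginal gates switch. Hence $J_j(x')=J_j^o(x)$ for some override, and $\mathcal G_j$ is $2$-Lipschitz. Induction gives (i), and (6) then gives (ii).

For (iii), take two net points $x,x'$, two overrides, and $u$ in the $1/4$-net. Let $v_j,v_j'$ be the corresponding vectors. By (3), (6) and a union bound,
$$\|v_{j+1}-v'_{j+1}\|^2\le\|v_j-v_j'\|^2+C\|x-x'\|+C\tau .$$
Since $\delta\le\tau$, we obtain $\|J(x)-J(x')\|^2\le Cd(\|x-x'\|+\tau)$ for all unit $x,x'$. If $t^2\ge2Cd\tau$, a net of the sphere at scale $t^2/(2Cd)$ proves (iii). Otherwise $t\le\alpha^{-1/10}$, and $J$ takes at most $\Lambda^{16k}\le t^{-Ck}$ values, which again proves (iii). $\square$

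*Proof of Theorem 2.* Condition on hidden layers satisfying Lemma 6. Put $m=n_d$, $\gamma=m/k$ and $\eta=(d\gamma)^{-4}$, and take the $\eta$-net from (iii). The exceptional probabilities in the next two steps sum to at most $\gamma^{-k}$.

*Reduction to the net.* Consider the vectors $(J(x)-J(x'))u$ with $\|u\|\le1$ and $\|J(x)-J(x')\|\le\eta$. By (iii) and Dudley's inequality, they form a set of Gaussian width at most $C\eta\sqrt{k\log(1/\eta)}\le C\eta\sqrt m$. So, by (4), every unit $x'$ and its net point $x$ satisfy
$$\|A_d(J(x')-J(x))\|\le C\eta,\qquad\|A_dJ(x)\|\le C .$$
In particular, $\mathcal G$ is $C$-Lipschitz, and the last preactivations at $x$ and $x'$ differ by at most $C\eta$ in norm.

Count switching gates as in Lemma 6, with margin $\sqrt\eta$. The probability of $C_1k$ marginal output neurons at a net point is at most $\eta^{C_1k/4}$, which permits a union bound for large $C_1$. At most $C\eta m\le k$ other gates switch. Thus
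$$\|J_d(x')-D^o_d(x)A_dJ(x)\|\le C\eta,\tag{18}$$
where $o$ prescribes at most $Ck$ output gates.

*Concentration.* Put $\tau'=\sqrt{\log\gamma/\gamma}$ and $\tilde U=\bar D_dA_dU_{d-1}$. Since $\gamma\ge d$, there are at most $\gamma^{Ck}$ pairs $(x,o)$. By (3) and a union bound over these pairs and a $1/4$-net,
$$\big\|\tilde U^\top D_d^o(x)A_dJ(x)-U_{d-1}^\top Q_{d-1}(x)J(x)\big\|\le C\sqrt{\lambda_d}\,\tau' .$$
By (4), $\|\tilde U\|\le C\sqrt{\lambda_d}$, which gives $\|B_*\|\le Cd^{3/2}$. Since $A_dU_{d-1}$ is independent of $(\bar D_d,\mu_d)$, we also have $\|U_d-\tilde U\|=\|\tilde U^\top\hat\mu_d\|\le C\sqrt{\lambda_d}\,\tau'$. Combining these bounds with (18) and Lemma 6(ii) yields
$$\sup_{x'\ne0}\|B_*J_d(x')-I\|\le C\big(d^2\tau+d^{3/2}\tau'\big)\le\tfrac12$$
by A3. Integrating along segments proves (2). The failure probability is at most $\alpha^{-k}+\gamma^{-k}\le d^{-k}$.

*Noise.* Given the hidden layers, $A_d\mu_{d-1}$ and $\epsilon$, the vector
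$$U_d^\top\epsilon=(A_dU_{d-1})^\top\bar D_d\Pi^\perp_{\mu_d}\epsilon$$
is centred Gaussian with covariance at most $C\lambda_d\|\epsilon\|^2I_k/m$. So $\|B_*\epsilon\|\le C\sqrt{d^3k/m}\,\|\epsilon\|$, except with probability $e^{-10k}$. By (2),
$$\|x^{t+1}-x^*\|\le\tfrac12\|x^t-x^*\|+\|B_*\epsilon\|,$$
and the error bound follows. $\square$

*Proof of Remark 2.* The reduction to the net above needs only $\gamma\ge C\log d$. By Lemma 6(i), each output gate at a net point differs from the corresponding entry of $\mathbf 1\{A_d\mu_{d-1}>0\}$ with probability at most $C/d$. Hoeffding's inequality, a union bound and the count of switching gates show that, with high probability, every nonzero input has at most $m/10$ such differences. Likewise, at least $2m/5$ entries of $A_d\mu_{d-1}$ are positive. So any two nonzero inputs share at least $m/5\ge2k$ active outputs, and only $0$ is mapped to $0$.

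If $\mathcal G(x)=\mathcal G(x')\neq0$, then $2k$ rows of $A_d$ annihilate $\mathcal G_{d-1}(x)-\mathcal G_{d-1}(x')$. This vector lies in one of finitely many subspaces of dimension at most $2k$ that do not depend on $A_d$, so almost surely it is zero. Finally, $\mathcal G_{d-1}$ is injective by Theorem 2 at depth $d-1$. $\square$
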